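# Debiased Recommendation with User- and Item-Dependent Noisy Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Ratings are missing not at random, and the observed ones may differ from true preferences. The estimators of Li et al. (KDD 2024) correct both problems when all user–item pairs share the same two flip rates and these rates are estimated accurately. We study flip rates that are a known link function of an unknown user effect plus an unknown item effect. Each pair is rated at most once, and selection may depend on true preferences but not on the flips.

First, we find the weakest condition that identifies such rates, among anchor assumptions that are monotone and treat users and items alike. Under it, the user and item effects are the dual potentials of an optimal transport problem. Second, we give a polynomial-time estimator that fits neither a preference model nor a propensity model. For exchangeable preferences and propensities of bounded ratio, it is consistent under this condition as soon as the number $k$ of ratings per user and per item diverges. Third, for arbitrary propensities above a known floor, its mean absolute error is $O(\kappa\log(e\kappa)/\sqrt k)$, where $\kappa$ measures the complexity of the anchor pattern. This is minimax optimal up to powers of $\log\kappa$. Finally, we obtain a doubly robust generalization bound in which all flip rates are estimated from the training ratings.

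## 1 Introduction

Users choose what to rate, so the ratings collected by a recommender system are missing not at random (MNAR). The standard corrections are error imputation [2], inverse propensity scoring [3], and their doubly robust (DR) combination [4]. All three take an observed rating at face value.

Li et al. [1] pointed out that ratings also contain outcome measurement error (OME). They combined the three corrections with the surrogate loss of [5], and proved unbiasedness when the two flip rates are known. To estimate the rates they invoke *weak separability* [6]: some pairs are certainly disliked and some are certainly liked. Such pairs are called anchors.

Two questions remain, and both are raised in the conclusion of [1]. The first concerns the form of the noise. The causes named there are public opinion, which belongs to an item, and careless or malicious reporting, which belongs to a user. Neither gives a rate common to all pairs. The second concerns estimation. The rates are read from a fitted rating model at two extreme pairs, and no guarantee is given for this step.

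Requiring anchors for every user and every item does not solve the first problem. Let $S$ contain half of the users and $T$ half of the items. Suppose that a rating is positive with probability $0.3$ on $S\times T$ and $0.2$ elsewhere. There are two explanations:

1. The false positive rate is $0.2$ everywhere, and all true likes lie in $S\times T$.
2. The false positive rate is $0.1+0.1\cdot\mathbf 1_S(u)+0.1\cdot\mathbf 1_T(i)$, and all true likes lie in $S^c\times T^c$.

In both, at least half of every row and column consists of anchors. Yet they lead to opposite recommendations. Identification therefore depends on how the anchors are arranged, and we determine which arrangements suffice.

Our contributions, for the noise model of Section 3.1, are as follows.

- We introduce *two-way separability*. A monotone anchor assumption that treats users and items alike identifies the flip rates if and only if it implies this condition (Theorem 3.2).
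- We estimate the rates by convex programming. For exchangeable preferences and propensities of bounded ratio, two-way separability alone gives consistency, however slowly $k$ grows (Theorem 3.4). No rank or smoothness assumption is needed.
- For fixed preference matrices and arbitrary propensities above a floor, we determine the minimax error up to logarithms of the anchor complexity $\kappa$. For bounded $\kappa$ its order is exactly $k^{-1/2}$ (Theorems 3.5 and 3.7).
- We bound the true prediction inaccuracy of DR training with the estimated rates (Theorem 3.6). The upper bounds also cover the constant-rate model of [1].

## 2 Preliminaries

### 2.1 Task Formulation with Constant Flip Rates

There are $N$ users and $M$ items. Products, quotients, functions and inequalities of matrices are entrywise. We write $\langle X\rangle=(NM)^{-1}\sum_{u,i}X_{ui}$, and $x_+,x_-$ for positive and negative parts.

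The true preferences form a binary matrix $R^*$. The potentially observed ratings form a binary matrix $R$, with
$$\mathbb P(r_{ui}=1\mid r^*_{ui}=0)=\rho_{10},\qquad \mathbb P(r_{ui}=0\mid r^*_{ui}=1)=\rho_{01}.$$
We see $r_{ui}$ when $o_{ui}=1$, which has probability $p_{ui}$. Write $O=(o_{ui})$ and $P=(p_{ui})$. The *true prediction inaccuracy* of a prediction matrix $f$ is $\mathcal P^*(f)=\langle \ell(f,R^*)\rangle$.

We use the max norm and its dual,
$$\gamma(Z)=\min_{Z_{ui}=a_u^\top b_i}\ \max_u\|a_u\|_2\,\max_i\|b_i\|_2,\qquad \gamma^*(X)=\max_{\gamma(Z)\le1}\langle ZX\rangle .$$
Both are computable by semidefinite programming. They satisfy $|Z_{ui}|\le\gamma(Z)$, $\gamma(ZZ')\le\gamma(Z)\gamma(Z')$ and $\gamma^*(ZX)\le\gamma(Z)\gamma^*(X)$.

### 2.2 Existing Estimators

Given learned propensities $\hat P$ and imputed preferences $\bar R\in[0,1]^{N\times M}$, put
$$\tilde R=\bar R+\frac{O}{\hat P}\left(\frac{R-\hat\rho_{10}}{1-\hat\rho_{10}-\hat\rho_{01}}-\bar R\right),\qquad 
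\mathcal E(f)=\big\langle \tilde R\,\ell(f,1)+(1-\tilde R)\,\ell(f,0)\big\rangle. \tag{1}$$
This is the OME-DR estimator of [1] with imputed errors $\bar R\ell(f,1)+(1-\bar R)\ell(f,0)$. It is unbiased if the rates are correct and either $\hat P=P$ or $\bar R=R^*$. The formula also makes sense when the rates are matrices, so our task is to estimate those matrices.

## 3 Methodology

### 3.1 Task Formulation under Two-Way OME

A matrix is *additive* if it has the form $h_{ui}=x_u+y_i$. We assume
$$\rho_{10}=\psi(h_{10}),\qquad \rho_{01}=\psi(h_{01}),$$
where $h_{10},h_{01}$ are unknown additive matrices with entries in a known compact interval $J$ of positive length.

The link $\psi:J\to[0,1/2)$ is known, increasing and bi-Lipschitz, and $\varphi=1/(1-\psi)$ is convex. On suitable intervals, examples are:

- the identity and logistic links;
- $e^t$, which multiplies a user's susceptibility by an item's public pressure;
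- $1-e^{-t}$, under which a rating is flipped if either of two independent mechanisms acts.

Constants $c,C>0$ depend only on $\psi$ and $J$ unless stated otherwise.

Given $R^*$, $P$ and the rates, all variables $o_{ui}$ and $r_{ui}$ are independent. The matrix $P$ is unknown and may depend on $R^*$ in any way. We know a floor $p\le\min p_{ui}$, and set
$$k=p\min(N,M)\ge1,\qquad \varepsilon=k^{-1/2}.$$
Thus every user and every item has at least $k$ ratings in expectation.

For identification and consistency we use the *exchangeable model*. Users have i.i.d. unobserved traits $\xi_u$, and items independently have i.i.d. unobserved traits $\zeta_i$, both in compact metric spaces. Given the traits, the $r^*_{ui}$ are independent with means $\eta(\xi_u,\zeta_i)$. The function $\eta$ is only assumed measurable.

### 3.2 Identification of $\rho_{10}$ and $\rho_{01}$

We discuss $\rho_{10}$. Exchanging the labels $0$ and $1$ gives the statements for $\rho_{01}$, with $1-\eta$ in place of $\eta$.

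In this subsection the rates are functions of the traits, and "additive" means $h(\xi,\zeta)=x(\xi)+y(\zeta)$ with bounded measurable $x,y$. Relations between functions hold almost everywhere. The rate $\rho_{10}$ is *identified* if it is determined by the positive-rating probability
$$q=\rho_{10}+(1-\rho_{10}-\rho_{01})\,\eta .$$

**Definition 3.1 (Two-Way Separability).** The function $\eta$ is *two-way separable* if the only additive $h$ with $h\le\eta$ and $\mathbb Eh\ge0$ is $h=0$.

With constants in place of additive functions, the definition becomes $\operatorname{ess\,inf}\eta=0$, which is weak separability.

To compare assumptions, take traits uniform on $[0,1]$. Call a class $\mathcal S$ of measurable functions $[0,1]^2\to[0,1]$ a *symmetric anchor assumption* if it has three properties.

1. *More anchors do no harm:* if $\eta\in\mathcal S$ and $0\le\eta'\le\eta$, then $\eta'\in\mathcal S$.
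2. *Names do not matter:* for measure-preserving maps $\tau_1,\tau_2$, we have $\eta\in\mathcal S$ if and only if $\eta(\tau_1(\cdot),\tau_2(\cdot))\in\mathcal S$.
3. *Users and items are treated alike:* $\mathcal S$ is closed under transposition.

**Theorem 3.2 (Identification).** *Extend $\psi$ to an increasing bi-Lipschitz bijection of $\mathbb R$.*

*(a) If $\eta$ is two-way separable, then $h_{10}$ is the unique solution of*
$$\max\{\mathbb Eh:\ h\text{ additive},\ h\le\psi^{-1}(q)\}. \tag{2}$$

*(b) The two-way separable functions form a symmetric anchor assumption. Under any symmetric anchor assumption that contains some other function, $\rho_{10}$ is not identified, even if $\rho_{01}$ is known.*

Problem (2) is the Kantorovich dual of transporting users to items at cost $\psi^{-1}(q)$. It replaces the formula $\rho_{10}=\min q$ of the constant-rate model. In the situation of (b), no estimator is consistent throughout the class.

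**Proposition 3.3 (Sufficient Conditions).** *Each of the following implies two-way separability.*

*(a) Strict Hall condition: the set $\{\eta=0\}$ meets $S\times T$ in positive measure whenever $S,T$ have positive probabilities with sum at least one. This condition is also necessary if $\eta$ is bounded away from zero off its zero set.*

*(b) One anchor per user: user traits have a positive density on a cube; $\eta$ is continuous, and differentiable and uniformly Lipschitz in $\xi$; and some coupling of the two trait distributions is supported on $\{\eta=0\}$.*

In (b), the anchors may have measure zero.

### 3.3 Proposed Estimator

One cannot substitute ratings for $q$ in (2), since each pair supplies at most one bit. We impose the constraint only up to a slack matrix of small dual norm.

**Balancing.** Choose weights on the observed pairs by
$$\omega\in\arg\min\{\gamma^*(\omega-1):\ 0\le\omega\le O/p\}. \tag{3}$$

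**Noise maximization.** With a constant $C_1$ specified in Appendix A.2, solve
$$\max_{h,V}\ \langle h\rangle\quad\text{subject to}\quad
\begin{cases}h\text{ additive with entries in }J,\\ \omega\,(1-R)\,\varphi(h)\le 1+V,\\ \gamma^*(V)\le C_1\varepsilon .\end{cases} \tag{4}$$
Return $\hat\rho_{10}=\psi(\hat h)$. If (4) is infeasible, use any constant $\hat h\in J$. Replacing $1-R$ by $R$ gives $\hat\rho_{01}$.

The factor $\varphi(h)$ restores the negative ratings lost to flips. Thus (4) finds the largest amount of noise for which the restored frequency of dislikes does not exceed one.

Both programs are convex, and our proofs allow an error of $\varepsilon$ in each objective and in the last constraint. For the links listed above, the ellipsoid method therefore computes the estimator in time polynomial in $NM$. Its only inputs are the observed ratings, $p$, $\psi$ and $J$.

### 3.4 Theoretical Analyses

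**Theorem 3.4 (Consistency).** *In the exchangeable model, let $\eta$ be two-way separable, and let $p\le p_{ui}\le Bp$ for a fixed, unknown $B$. The propensities and the additive noise parameters may depend arbitrarily on the traits and on $R^*$. If $k\to\infty$, then $\langle|\hat\rho_{10}-\rho_{10}|\rangle\to0$ in probability.*

For finite-sample bounds, let $R^*$ be any fixed matrix. Call $W\ge0$ a *certificate* if
$$\langle Wh_+\rangle\ge\langle h_+\rangle\quad\text{for every additive }h\text{ with }\langle h\rangle\ge0 .$$
The *anchor complexity* $\kappa(A)$ of a set of pairs $A$ is the least $\gamma(W)$ over certificates supported on $A$.

Taking $h=1$ shows that $\kappa(A)\ge1$. The complexity is finite exactly when $A$ satisfies the strict Hall condition for the uniform distributions on users and items. It is bounded independently of $N,M$ if $A$ contains a fixed strict Hall pattern whose rows, and whose columns, are each expanded into equal groups (Lemma A.6). The groups may be unknown, and $R^*$ may be arbitrary outside the pattern.

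**Theorem 3.5 (Estimation Error).** *Let $R^*$ be arbitrary, let $P\ge p$, and put $\kappa=\kappa(\{r^*=0\})$. With probability at least $1-3e^{-(N+M)}$,*
$$\langle|\hat\rho_{10}-\rho_{10}|\rangle\le C\,\frac{\kappa\log(e\kappa)}{\sqrt k}.$$
*If also $P\le Bp$, then on the same event every certificate $W$, whatever its support, satisfies*
$$\langle|\hat\rho_{10}-\rho_{10}|\rangle\le CB\left(\langle WR^*\rangle+\frac{\gamma(W)\log(e\gamma(W))}{\sqrt k}\right).$$

There is no factor $\log N$ or $\log M$, so the bound is informative with a large constant number of ratings per user. The second bound allows imperfect anchors.

*Proof sketch.* The true parameter is feasible in (4), so the estimation error has essentially nonnegative mean. It therefore suffices to bound its positive part, and a certificate reduces this to the positive part on the anchors. The set where an additive matrix is positive is a staircase. We approximate it by a staircase with $O(\kappa)$ steps, which has max norm $O(\log(e\kappa))$. Testing the constraint of (4) against the product of this staircase and the certificate gives the bound. Full proofs are in Appendix A.

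Write $\mathrm{err}=\langle|\hat\rho_{10}-\rho_{10}|\rangle+\langle|\hat\rho_{01}-\rho_{01}|\rangle$.

**Theorem 3.6 (Generalization Bound).** *Let $\hat P$ and $\bar R$ be fixed before $(O,R)$ is drawn, with $P/\hat P\le D$. Let $\mathcal F$ be a class with $\gamma(\ell(f,1)-\ell(f,0))\le\Gamma$ for all $f\in\mathcal F$. Let $\hat f$ minimize (1) over $\mathcal F$, using the rates estimated by (4) from the same ratings. With probability at least $1-4e^{-(N+M)}$,*
$$\sup_{f\in\mathcal F}|\mathcal E(f)-\mathcal P^*(f)|\le \Gamma\Big[\gamma^*\big((P/\hat P-1)(R^*-\bar R)\big)+CD\,(\mathrm{err}+k^{-1/2})\Big],$$
*and $\mathcal P^*(\hat f)-\inf_{\mathcal F}\mathcal P^*$ is at most twice the right side.*

The first term vanishes if either the propensities or the imputations are correct. Theorems 3.4 and 3.5, applied to both labels, control the second. Under logistic or squared loss, the condition on $\mathcal F$ holds for matrix factorization with bounded embeddings of any dimension.

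Let $\mathcal M(\kappa)$ consist of all $(R^*,\rho_{10},\rho_{01})$ in our model for which both $\{r^*=0\}$ and $\{r^*=1\}$ have anchor complexity at most $\kappa$.

**Theorem 3.7 (Lower Bounds).** *Let $N,M\ge C$ be multiples of four, let $\kappa\ge C$, and let $p_{ui}=p$ be known.*

*(a) Every estimator satisfies*
$$\sup_{\mathcal M(\kappa)}\mathbb E\langle|\hat\rho_{10}-\rho_{10}|\rangle\ge\frac{c}{\log^2\kappa}\min\Big\{1,\frac{\kappa}{\sqrt k}\Big\}.$$

*(b) Under logistic loss there are fixed predictors $f_1,f_2$ of max norm one with the following property. Every estimator of $\mathcal P^*(f_1)$ has worst-case expected error at least $c(p\sqrt{NM})^{-1/2}$ on $\mathcal M(\kappa)$. The same bound holds for the excess inaccuracy of every rule that selects one of $f_1,f_2$.*

Part (a) matches Theorem 3.5 up to a factor $\log^3\kappa$. Part (b) shows that the order $k^{-1/2}$ in Theorem 3.6 cannot be improved when $N\asymp M$.

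**Remark (Constant Rates).** In the model of [1], restrict $h$ to constants in (4), in Definition 3.1 and in the definition of a certificate. The proofs of Theorems 3.4–3.6 are unchanged. In particular, under the other hypotheses of Theorem 3.4, $\operatorname{ess\,inf}\eta=0$ suffices for consistent polynomial-time estimation without a rating model.

### 3.5 Denoise Training Approach

The estimated rates do not depend on the prediction model, so no alternation is needed.

> **Algorithm 1: Denoise training under two-way OME**
>
> **Input:** observed ratings, $p$, $\psi$, $J$, $\hat P$, $\bar R$, $\mathcal F$.
> 1. Compute the weights $\omega$ from (3).
> 2. Compute $\hat\rho_{10}$ and $\hat\rho_{01}$ from (4).
> 3. Form $\tilde R$ and return a minimizer of (1) over $\mathcal F$.

For logistic or squared loss over a max-norm ball, the last step is also convex.

## 4 Related Work

### 4.1 Debiased Recommendation

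The estimators of [2, 3, 4] correct selection bias. Matrix completion under informative missingness is studied in [16, 17], among others. The closest works to ours are [1] and, for counterfactual prediction, [15]. They treat selection and measurement error together, with flip rates that do not vary across individuals. Step (3) adapts the reweighting idea of Cheng and Ge [18] for semi-random matrix completion. The use of Grothendieck's inequality at bounded degree follows Guédon and Vershynin [19].

### 4.2 Outcome Measurement Error

For constant rates, identification by attributing as much as possible to noise goes back to [7, 8]. Ramaswamy et al. [9] estimate a single mixture proportion by convex programming under a condition on a witness function, which is the analogue of our certificate. De Juan et al. [10] give recent guarantees for a common transition matrix through selective classification.

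For instance-dependent noise, Xia et al. [11] use observed features and estimated anchors, and Liu et al. [12] study identification from several noisy labels or informative features. Crowdsourcing models allow both worker and task effects [13, 14], but there all workers report on the same true label. Here each pair has its own true label, at most one rating, and no features.

The mathematical background for Proposition 3.3 is classical. For square matrices, the strict Hall condition is full indecomposability [23]. Part (b) adapts the usual proof of uniqueness of Kantorovich potentials [21, 22]. Our lower bounds use moment matching as in [25] and a second-moment argument as in [26]. To our knowledge, the connection between two-way label noise and transport duality, the necessity statement in Theorem 3.2, and the guarantees of Section 3.4 are new.

## 5 Conclusion

Two-way separability is the weakest symmetric anchor assumption that identifies user- and item-dependent flip rates. For exchangeable preferences and propensities of bounded ratio, it also suffices for polynomial-time consistent estimation. Its quantitative version determines the minimax error up to logarithms of the anchor complexity.

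The results require a known link, additive effects, and flips that are independent of selection. The error bounds are averages over pairs and do not cover every individual user. We have not evaluated the estimator empirically. Closing the logarithmic gap and allowing interactions in the noise remain open.

## References

[1] H. Li, C. Zheng, W. Wang, H. Wang, F. Feng, X.-H. Zhou. Debiased recommendation with noisy feedback. KDD, 2024.

[2] H. Steck. Training and testing of recommender systems on data missing not at random. KDD, 2010.

[3] T. Schnabel, A. Swaminathan, A. Singh, N. Chandak, T. Joachims. Recommendations as treatments: debiasing learning and evaluation. ICML, 2016.

[4] X. Wang, R. Zhang, Y. Sun, J. Qi. Doubly robust joint learning for recommendation on data missing not at random. ICML, 2019.

[5] N. Natarajan, I. Dhillon, P. Ravikumar, A. Tewari. Learning with noisy labels. NeurIPS, 2013.

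[6] A. Menon, B. van Rooyen, C. S. Ong, R. Williamson. Learning from corrupted binary labels via class-probability estimation. ICML, 2015.

[7] G. Blanchard, G. Lee, C. Scott. Semi-supervised novelty detection. JMLR, 2010.

[8] C. Scott, G. Blanchard, G. Handy. Classification with asymmetric label noise: consistency and maximal denoising. COLT, 2013.

[9] H. Ramaswamy, C. Scott, A. Tewari. Mixture proportion estimation via kernel embeddings of distributions. ICML, 2016.

[10] X. de Juan, S. Mazuelas, Y. Zhu, C. Scott. Estimation of the label-noise transition matrix with performance guarantees via selective classification. arXiv:2610.39829, 2026.

[11] X. Xia et al. Part-dependent label noise: towards instance-dependent label noise. NeurIPS, 2020.

[12] Y. Liu, H. Cheng, K. Zhang. Identifiability of label noise transition matrix. ICML, 2023.

[13] J. Whitehill et al. Whose vote should count more: optimal integration of labels from labelers of unknown expertise. NeurIPS, 2009.

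[14] N. Shah, S. Balakrishnan, M. Wainwright. A permutation-based model for crowd labeling: optimal estimation and robustness. arXiv:1606.09632, 2016.

[15] L. Guerdan, A. Coston, K. Holstein, Z. S. Wu. Counterfactual prediction under outcome measurement error. FAccT, 2023.

[16] W. Ma, G. Chen. Missing not at random in matrix completion: the effectiveness of estimating missingness probabilities under a low nuclear norm assumption. NeurIPS, 2019.

[17] X. Chen, X. Niu, G. Xu, J. Zhu. Noisy matrix completion under informative missingness. arXiv:2610.04859, 2026.

[18] Y. Cheng, R. Ge. Non-convex matrix completion against a semi-random adversary. COLT, 2018.

[19] O. Guédon, R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. Probab. Theory Related Fields, 2016.

[20] N. Alon, A. Naor. Approximating the cut-norm via Grothendieck's inequality. SIAM J. Comput., 2006.

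[21] F. Santambrogio. *Optimal Transport for Applied Mathematicians.* Birkhäuser, 2015.

[22] T. Staudt, S. Hundrieser, A. Munk. On the uniqueness of Kantorovich potentials. arXiv:2201.08316, 2022.

[23] R. Brualdi, H. Ryser. *Combinatorial Matrix Theory.* Cambridge University Press, 1991.

[24] J. Ryff. Measure preserving transformations and rearrangements. J. Math. Anal. Appl., 1970.

[25] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Ann. Statist., 2019.

[26] E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. Probab. Theory Related Fields, 2015.

## A Proofs

Let $h_0$ be the midpoint of $J$ and put $\rho_0=\psi(h_0)\in(0,1/2)$. Write $\mu=1-\rho_{10}-\rho_{01}$, so that $c\le\mu\le1$.

For independent bounded variables $x,y$, put $s(t)=\mathbb P(x>t)$ and $s'(t)=\mathbb P(y\le t)$. Integrating indicators gives
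$$\mathbb E(x-y)=\int(s+s'-1)\,dt,\qquad \mathbb E|x-y|=\int\big[ss'+(1-s)(1-s')\big]\,dt. \tag{5}$$

### A.1 Identification

**Lemma A.1.** *Let $\eta$ be two-way separable. Let $(\xi,X)$ and $(\zeta,Y)$ be independent pairs, where $\xi,\zeta$ have the trait distributions and $X,Y$ are bounded. If $X+Y\le\eta(\xi,\zeta)$ almost surely and $\mathbb E(X+Y)\ge0$, then $X+Y=0$ almost surely.*

*Proof.* Let $\bar x(\xi)$ be the essential supremum of the conditional law of $X$ given $\xi$, and define $\bar y(\zeta)$ likewise. By independence and Fubini's theorem,
$$X+Y\le\bar x(\xi)+\bar y(\zeta)\le\eta(\xi,\zeta).$$
The middle term has nonnegative mean, so it vanishes. Hence $X+Y$ is nonpositive and has nonnegative mean. ∎

**Proof of Theorem 3.2.** (a) The function $h_{10}$ is feasible. Let $h$ be feasible with $\mathbb Eh\ge\mathbb Eh_{10}$. Then
$$c(h-h_{10})\le(\psi(h)-\psi(h_{10}))_+\le q-\rho_{10}\le\eta,$$
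and separability gives $h=h_{10}$.

(b) The separable functions clearly have properties 1 and 3. For property 2, a violation of Definition 3.1 for $\eta$ pulls back to a violation for $\eta(\tau_1,\tau_2)$. The converse is Lemma A.1.

Now let $\eta\in\mathcal S$ be nonseparable. There is a nonzero $h=x(\xi)-y(\zeta)\le\eta$ with $\mathbb Ex\ge\mathbb Ey$. By property 1, $h_+\in\mathcal S$. Every bounded measurable function on $[0,1]$ is its nondecreasing rearrangement composed with a measure-preserving map [24]. By property 2, we may therefore take $x,y$ nondecreasing while keeping $h_+\in\mathcal S$.

If $x=y$ almost everywhere, put $z=x$. Otherwise there is $t\in(0,1)$ with $x(t)>y(t)$, and we put $z=(x(t)-y(t))\mathbf 1_{(t,1]}$. In both cases
$$g(\xi,\zeta)=z(\xi)-z(\zeta)$$
is nonzero and satisfies $g_+\le h_+$. In the second case this uses $x(\xi)-y(\zeta)\ge x(t)-y(t)$ for $\xi>t\ge\zeta$. Thus $g_+\in\mathcal S$, and its transpose $g_-$ is in $\mathcal S$ as well.

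Fix $\rho_{01}=\rho_0$. For small $\delta>0$, consider the false positive rates $\rho=\rho_0$ and $\rho'=\psi(h_0+\delta g)$, and let $q=\max(\rho,\rho')$. These rates both produce $q$, with respective preference functions
$$\frac{q-\rho}{1-\rho-\rho_0}\le C\delta g_+,\qquad \frac{q-\rho'}{1-\rho'-\rho_0}\le C\delta g_- .$$
For small $\delta$ both functions lie in $\mathcal S$, while $\rho\ne\rho'$. ∎

**Proof of Proposition 3.3.** (a) Let $h=x-y\le\eta$ with $\mathbb Eh\ge0$. Since $h>0$ on $\{x>t\}\times\{y\le t\}$, this set meets $\{\eta=0\}$ in measure zero. So for each $t$, either $s+s'<1$ or $ss'=0$. In particular $s+s'\le1$.

The first identity in (5) now forces $s+s'=1$ for almost every $t$. Hence $(s,s')\in\{(1,0),(0,1)\}$, and the second identity gives $h=0$. For the converse, if $S\times T$ violates the condition, take a small positive multiple of $\mathbf 1_S+\mathbf 1_T-1$.

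(b) Let $x+y\le\eta$ have nonnegative mean, and let $\pi$ be the coupling. Define
$$\bar x(\xi)=\operatorname*{ess\,inf}_\zeta\,[\eta(\xi,\zeta)-y(\zeta)],\qquad \bar y(\zeta)=\min_\xi\,[\eta(\xi,\zeta)-\bar x(\xi)].$$
Then $\bar x$ is Lipschitz, $\bar y$ is continuous, and $\bar x+\bar y\le\eta$ everywhere. Also $\bar x\ge x$ and $\bar y\ge y$ almost everywhere. For the latter, use a countable dense set of $\xi$. Therefore
$$0\le\mathbb E(x+y)\le\int(\bar x+\bar y)\,d\pi\le\int\eta\,d\pi=0 .$$
It follows that $x=\bar x$ and $y=\bar y$ almost everywhere, and that $\bar x+\bar y=\eta=0$ on the support of $\pi$.

By compactness, each interior $\xi$ has a partner $\zeta$ in this support. Since $\eta(\cdot,\zeta)$ is differentiable and minimal at $\xi$,
$$\bar x(\xi')-\bar x(\xi)\le\eta(\xi',\zeta)=o(\|\xi'-\xi\|).$$
Thus $\nabla\bar x=0$ wherever it exists in the interior, and the Lipschitz function $\bar x$ is constant. The equality on the support of $\pi$ makes $\bar y$ the opposite constant almost everywhere. ∎

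### A.2 The Basic Inequality

**Lemma A.2.** *If $g$ is Lipschitz on a compact interval and $h$ is additive with entries in that interval, then $\gamma(g(h))$ is bounded by a constant depending only on $g$ and the interval.*

*Proof.* Extend $g$ to a compactly supported Lipschitz function. Its Fourier transform is integrable, by Plancherel's theorem and the Cauchy–Schwarz inequality. Fourier inversion then writes $g(h)$ as an integral of matrices $\cos(t(x_u+y_i)+\vartheta)$, each of max norm at most one. ∎

**Lemma A.3.** *Let $X$ have independent centered entries with $|X_{ui}|\le b/p$ and $\langle\mathbb EX^2\rangle\le b^2/p$. Then $\gamma^*(X)\le11b\varepsilon$ with probability at least $1-e^{-(N+M)}$.*

*Proof.* Grothendieck's inequality (see [20]) bounds $\gamma^*(X)$ by twice the maximum of $(NM)^{-1}\sum a_ua'_iX_{ui}$ over sign vectors $a,a'$. Note that $(N+M)/(pNM)\le2/k$. By Bernstein's inequality, each such average is at most
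$$b\sqrt{8/k}+8b/(3k)\le5.5\,b\varepsilon$$
except with probability $e^{-2(N+M)}$. Take a union bound over the $2^{N+M}$ choices. ∎

Let $Q=\rho_{10}+\mu R^*$ be the mean of $R$. Let $\mathcal G$ be the event
$$\gamma^*(O/P-1)\le11\varepsilon,\qquad \gamma^*((O/P-1)R^*)\le11\varepsilon,\qquad \gamma^*(\omega(R-Q))\le22\varepsilon .$$
The first two bounds come from Lemma A.3 with $b=1$. Since $O/P$ is feasible in (3), the first implies $\gamma^*(\omega-1)\le12\varepsilon$, allowing for optimization error. Hence $\langle\omega^2\rangle\le\langle\omega\rangle/p\le13/p$. The weights depend only on $O$, so the third bound comes from Lemma A.3 with $b=2$, conditionally on $O$. Thus $\mathbb P(\mathcal G)\ge1-3e^{-(N+M)}$. Up to a factor two, the same event covers the exchanged labels.

By Lemma A.2, choose $L$ bounding $\gamma(\varphi(h))$ and $\gamma(1-\psi(h))$ for all additive $h$ with entries in $J$. Set $C_1=L(12L+22)$.

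**Lemma A.4.** *On $\mathcal G$, the additive matrix $d=\hat h-h_{10}+\varepsilon$ has $\langle d\rangle\ge0$. Moreover, every $Z\ge0$ supported on $\{d\ge0\}$ satisfies*
$$\langle Zd\rangle\le C\langle Z\omega R^*\rangle+C\varepsilon\gamma(Z). \tag{6}$$
*If $P\le Bp$, then every $Z\ge0$ also satisfies*
$$\langle Z\omega R^*\rangle\le B\langle ZR^*\rangle+11B\varepsilon\gamma(Z). \tag{7}$$

*Proof.* We have
$$\omega(1-R)=(1-\rho_{10})-\omega\mu R^*+X,\qquad X=(\omega-1)(1-\rho_{10})-\omega(R-Q),$$
and $\gamma^*(X)\le(12L+22)\varepsilon$. Multiplying by $\varphi(h_{10})$ shows that $h_{10}$ is feasible in (4), with $V=X\varphi(h_{10})$. Since $\hat h$ is optimal to within $\varepsilon$, we get $\langle d\rangle\ge0$.

Multiply instead by $\varphi(\hat h)\in[1,2]$ and use the constraint of (4). This gives
$$(\psi(\hat h)-\psi(h_{10}))\,\varphi(\hat h)=(1-\rho_{10})\varphi(\hat h)-1\le2\omega R^*+\hat V-X\varphi(\hat h).$$
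Where $d\ge0$, the left side is at least $cd-C\varepsilon$. The matrix $\hat V-X\varphi(\hat h)$ has dual norm at most $C\varepsilon$. Multiplying by $Z$ and averaging proves (6).

For (7), use $\omega\le O/p\le B\,O/P$ and the second bound in $\mathcal G$. ∎

Since $|\hat\rho_{10}-\rho_{10}|\le C(|d|+\varepsilon)$, it remains to bound $\langle|d|\rangle$.

### A.3 Proof of Theorem 3.4

As $k\to\infty$, both $N$ and $M$ diverge. Choose continuous $\eta_j$ with $\|\eta-\eta_j\|_1\to0$. The following hold in probability.

- The empirical trait distributions converge weakly.
- For each $j$, $\langle|\eta-\eta_j|(\xi_u,\zeta_i)\rangle\to\|\eta-\eta_j\|_1$, because the variance is $O(1/N+1/M)$.
- $\gamma^*(R^*-\eta(\xi_u,\zeta_i))\to0$, by Lemma A.3 with $p=1$.

Every subsequence has a further subsequence along which, almost surely, all these limits hold and $\mathcal G$ eventually holds. Fix such an outcome. It suffices to show that $\langle|d|\rangle\to0$ along it.

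Write $d_{ui}=x_u+y_i$ with $|x_u|,|y_i|\le C$. By compactness, we may pass to a subsequence along which the empirical laws of $(\xi_u,x_u)$ and of $(\zeta_i,y_i)$ converge weakly. Let $(\xi,X)$ and $(\zeta,Y)$ be independent with the limit laws. Then $\mathbb E(X+Y)\ge0$ and $\langle|d|\rangle\to\mathbb E|X+Y|$.

Fix a rational $t$. Take continuous functions $a(\xi,x)$ and $b(\zeta,y)$ with values in $[0,1]$, supported on $\{x>t\}$ and $\{y>-t\}$ respectively. The matrix $Z_{ui}=a(\xi_u,x_u)b(\zeta_i,y_i)$ has max norm at most one and is supported on $\{d>0\}$.

By the three limits above, $\langle ZR^*\rangle\to\mathbb E[ab\,\eta]$. Indeed, replace $R^*$ by $\eta$ and then by $\eta_j$, use weak convergence, and let $j\to\infty$. Hence (6) and (7) give
$$\mathbb E\big[ab\,(X+Y-CB\eta(\xi,\zeta))\big]\le0 .$$

By regularity of Borel measures and the monotone class theorem, this extends from products $ab$ to indicators of all Borel subsets of $\{x>t\}\times\{y>-t\}$. As $t$ varies, these sets cover $\{x+y>0\}$. Since $\eta\ge0$, we conclude that $X+Y\le CB\eta$ almost surely. Lemma A.1, after rescaling, gives $X+Y=0$. Thus every limit point of $\langle|d|\rangle$ is zero. ∎

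### A.4 Proof of Theorem 3.5

**Lemma A.5 (Staircase).** *For every additive $d$ and integer $m\ge2$ there is a binary matrix $G$, supported on $\{d>0\}$, with*
$$\gamma(G)\le\lceil\log_2(4m)\rceil,\qquad \langle d_+(1-G)\rangle\le\tfrac2m\langle|d|\rangle .$$

*Proof.* Write $d_{ui}=x_u-y_i$. Cut the real line at the $j/m$-quantiles of $x$ and of $y$, for $1\le j<m$. The cut points and the open intervals they leave form at most $4m$ ordered bins. Each open bin has mass at most $1/m$ under both $x$ and $y$.

Let $G_{ui}=1$ when the bin of $x_u$ is above the bin of $y_i$. Split these pairs according to the first binary digit at which the bin numbers differ. Each part is a union of rectangles with disjoint rows and disjoint columns, so it has max norm at most one. This proves the first bound.

If $d_{ui}>0$ and $G_{ui}=0$, then $x_u$ and $y_i$ share an open bin. In the notation of (5),
$$\langle d_+(1-G)\rangle\le\int\min(s,1/m)\min(s',1/m)\,dt .$$
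If $s\ge1/2$ or $s'\ge1/2$, the integrand is at most $2ss'/m$. Otherwise it is at most $1/m^2$, while $ss'+(1-s)(1-s')\ge1/2$. Now apply (5). ∎

Work on $\mathcal G$. Let $W$ be a certificate, put $m=\lceil8\gamma(W)\rceil$, and take $G$ from Lemma A.5. Since $\langle d\rangle\ge0$, we have $\langle|d|\rangle\le2\langle d_+\rangle$. Using $W\le\gamma(W)$,
$$\langle d_+\rangle\le\langle Wd_+\rangle\le\langle WGd\rangle+\gamma(W)\langle d_+(1-G)\rangle\le\langle WGd\rangle+\tfrac12\langle d_+\rangle .$$
Applying (6) with $Z=WG$ gives
$$\langle|d|\rangle\le C\langle W\omega R^*\rangle+C\varepsilon\,\gamma(W)\log(e\gamma(W)).$$
If $W$ is supported on $\{r^*=0\}$, the first term vanishes, which proves the first claim. The second follows from (7). ∎

### A.5 Proof of Theorem 3.6

Let $\tilde R^0$ be the matrix in (1) formed with the true rates. Then
$$\mathbb E\tilde R^0-R^*=(P/\hat P-1)(R^*-\bar R).$$
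Lemma A.3 with $b=CD$ gives $\gamma^*(\tilde R^0-\mathbb E\tilde R^0)\le CD\varepsilon$, except with probability $e^{-(N+M)}$.

Put $H=|\hat h_{10}-h_{10}|+|\hat h_{01}-h_{01}|$. The quantities $1-\hat\rho_{10}-\hat\rho_{01}$ and $\mu$ are bounded below, so $|\tilde R-\tilde R^0|\le CD\,(O/P)H$. By Lemma A.2, $\gamma(H)\le C$ for every value of the estimates. Hence, on $\mathcal G$,
$$\gamma^*(\tilde R-\tilde R^0)\le\langle|\tilde R-\tilde R^0|\rangle\le CD(\langle H\rangle+C\varepsilon)\le CD(\mathrm{err}+\varepsilon).$$
Finally,
$$\mathcal E(f)-\mathcal P^*(f)=\big\langle(\tilde R-R^*)(\ell(f,1)-\ell(f,0))\big\rangle,$$
which is at most $\Gamma\gamma^*(\tilde R-R^*)$ in absolute value. The bound on the excess inaccuracy follows from the minimality of $\hat f$. ∎

### A.6 Block Patterns

Call $A\subset[N]\times[M]$ *strict Hall* if it meets every nonempty $S\times T$ with $|S|/N+|T|/M\ge1$. If $A$ misses such a rectangle, then $h=\mathbf 1_S+\mathbf 1_T-1$ shows that $\kappa(A)=\infty$. The next lemma includes the converse.

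**Lemma A.6.** *Let $A$ arise from a strict Hall pattern $A_0$ by expanding its rows into equal groups and its columns into equal groups. Then every additive $h$ satisfies*
$$\langle|h|\rangle\le C_0\big(\langle\mathbf 1_Ah_+\rangle+\langle h\rangle_-\big),$$
*where $C_0$ depends only on $A_0$. In particular, $C_0\mathbf 1_A$ is a certificate and $\kappa(A)\le C_0\gamma(\mathbf 1_{A_0})$.*

*Proof.* Let $e(h)$ denote the bracket on the right, and let constants depend on $A_0$. By Proposition 3.3(a), $e$ is positive on nonzero block-constant additive matrices. These form a space of fixed dimension, so compactness and homogeneity prove the inequality for them.

Let $\bar h$ be the block average of a general $h$. Jensen's inequality gives $e(\bar h)\le e(h)$, so every entry of $\bar h$ is $O(e(h))$. Since $|h|=2h_+-h$, the average of $|h|$ on each block of $A$ is $O(e(h))$. This bounds the mean absolute deviations of $x$ and $y$ within the two groups forming that block. Every group belongs to some block of $A$. Hence $\langle|h-\bar h|\rangle=O(e(h))$. ∎

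For the lower bounds, call a fraction $\theta$ of the users *special* and the rest *regular*. Choose the number of special users to be a multiple of four, with $\theta\in[\theta_0/2,\theta_0]$ for a small absolute constant $\theta_0$.

Split the regular users and the items into four equal groups each, indexed by $\mathbb Z_4$. On regular rows set $r^*=0$ if the item index minus the user index is $0$ or $1$, and set $r^*=1$ otherwise. Both $4\times4$ patterns are strict Hall, since each nonempty proper set of rows has more neighbors than members.

**Lemma A.7.** *Let $A$ consist of one of these two patterns on the regular rows and at least $M/16$ entries in each special row. Then $\kappa(A)\le C\gamma(\mathbf 1_A)$.*

*Proof.* Let $h=x_u+y_i$ with $\langle h\rangle\ge0$ and $\langle y\rangle=0$. Write $\langle\cdot\rangle_0$ and $\langle\cdot\rangle_1$ for averages over regular and special rows. Put
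$$e=\langle\mathbf 1_Ah_+\rangle,\qquad \Delta=\langle|h|\rangle_0,\qquad b=\theta\langle x_+\rangle_1 .$$
Subtracting row means gives $\langle|y|\rangle\le2\Delta$. Also $(1-\theta)\langle h\rangle_0\ge-b$, so Lemma A.6 gives $\Delta\le C(e+b)$.

Average $(x_u)_+\le(h_{ui})_++|y_i|$ over the entries of $A$ in special rows. This gives $b\le16(e+2\theta\Delta)$. For small $\theta_0$, the two inequalities imply $\Delta+b\le Ce$. Hence
$$\langle h_+\rangle\le\Delta+b+\langle|y|\rangle\le Ce,$$
and $C\mathbf 1_A$ is a certificate. ∎

### A.7 Proof of Theorem 3.7

Use the regular rows above. Set $\rho_{01}=\rho_0$ everywhere and $\rho_{10}=\rho_0$ on regular rows. Let $I'$ be half of the items, and let special users have $r^*=1$ outside $I'$. Lemma A.7 then gives $\kappa(\{r^*=1\})\le C$. In both constructions below, $\rho_{10}$ depends only on the user.

Put $v=\rho_0(1-\rho_0)$ and $\chi_{ui}=o_{ui}(r_{ui}-\rho_0)/v$. Consider an entry with positive-rating probability $\rho_0+t$. Its likelihood ratio relative to $t=0$ is $1+t\chi_{ui}$. Under $t=0$, the variable $\chi_{ui}$ has mean zero and variance $p/v$.

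**Part (a).** By transposition, assume $M\le N$, so that $k=pM$.

*Two distributions with matching moments.* For an integer $m\ge1$, let $\delta=1/(8m^2)$ and $z_j=\sin^2(\pi j/(2m))$ for $0\le j\le m$. Let $c_0=c_m=1/2$ and $c_j=1$ otherwise. Discrete orthogonality of cosines gives $\sum_j(-1)^jc_jF(z_j)=0$ for every polynomial $F$ of degree less than $m$.

Define a signed measure with mass
$$w_j=(-1)^jc_j\,\frac{\delta}{z_j+\delta}\ \text{ at }z_j,\qquad -\sum_jw_j\ \text{ at }-\delta .$$
Applying the identity to $(F(z)-F(-\delta))/(z+\delta)$ shows that this measure annihilates all polynomials of degree at most $m$. We have $w_0=1/2$. Since $z_j\ge j^2/m^2$, we also have $\sum_{j\ge1}|w_j|<1/4$.

Normalize the positive and negative parts to probability measures $\nu_+$ and $\nu_-$. They are supported on $[0,1]$ and $[-\delta,1]$ respectively, and their first $m$ moments agree. Each puts mass at least $1/3$ on its left endpoint.

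*The prior.* For large constants $n_0$ and $C_2$, set
$$n=\max\{n_0,\lfloor\min(\kappa^2/C_2,\ k/2)\rfloor\},\qquad m=\lceil\log_2(8n)\rceil,\qquad \sigma=c\min\{1,\sqrt{n/k}\}.$$
Split $I'$ into $n$ groups with sizes between $M/(4n)$ and $M/n$.

Independently for each special user, draw a fair sign. Set $\rho_{10}=\rho_0$ for the sign $+$, and $\rho_{10}=\rho_0-\sigma\delta$ for the sign $-$. For each group draw $z$ independently from the corresponding measure $\nu_\pm$. In that group, draw the true preferences independently with mean $(\rho_0+\sigma z-\rho_{10})/\mu$, which lies in $[0,1]$ for small $c$. The positive-rating probability in the group is then $\rho_0+\sigma z$.

A group whose $z$ is the left endpoint consists entirely of true negatives. Given the sign, condition on there being at least $n/4$ such groups. For large $n_0$, this event has probability at least $7/8$.

These groups and the regular pattern form a set $A\subset\{r^*=0\}$ with $\gamma(\mathbf 1_A)\le2+\sqrt n$. Lemma A.7 gives $\kappa(A)\le C\sqrt n\le\kappa$. Thus the prior is supported on $\mathcal M(\kappa)$.

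*Indistinguishability.* Before conditioning, expand the likelihood ratio $\prod_i(1+\sigma z\chi_{ui})$ of one group in orthogonal products of the $\chi_{ui}$. Terms of degree at most $m$ agree under $\nu_+$ and $\nu_-$. The squared $L^2$ distance between the two mixture likelihood ratios is therefore at most
$$4\sum_{j>m}\frac1{j!}\Big(\frac{k\sigma^2}{nv}\Big)^j\le4\cdot4^{-m}$$
for small $c$. The two laws of a user's ratings are thus at total variation distance at most $n2^{-m}\le1/8$. After conditioning, the distance is at most $3/8$.

The other users' ratings are independent of this user's sign and ratings. The two-point testing bound shows that every entry in a special row has Bayes absolute error at least $c\sigma\delta$. Special rows form a constant fraction of all rows. Finally, $\sigma\ge c\min(1,\kappa/\sqrt k)$ and $\delta\ge c/\log^2\kappa$, which proves (a).

**Part (b).** Split the special users into equal sets $U_1,U_2$, and put
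$$f_j=\mathbf 1_{U_j\times I'},\qquad \sigma=c(p\sqrt{NM})^{-1/2}.$$
Under hypothesis $j$, the special users outside $U_j$ have $\rho_{10}=\rho_0$ and $r^*=0$ on $I'$. The users in $U_j$ have $\rho_{10}=\rho_0-\sigma$. Draw independent fair signs $a_u,a'_i$. On $U_j\times I'$, draw true preferences independently with means $\sigma(1+a_ua'_i)/\mu$. The positive-rating probability there is $\rho_0+\sigma a_ua'_i$.

Put $\beta=p\sigma^2/v$. Relative to the law with $\sigma=0$, the second moment of the likelihood ratio is at most
$$\mathbb E\,e^{\beta SS'}\le\mathbb E\,e^{\beta^2NS'^2/2}\le(1-\beta^2NM)^{-1/2},$$
where $S,S'$ are independent sums of at most $N$ and $M$ fair signs. For small $c$, each hypothesis is therefore within total variation distance $1/8$ of this common law.

Condition on two events: each sign occurs for at least a quarter of the items of $I'$, and $\langle f_jR^*\rangle\ge c'\sigma$ for a small constant $c'$. On the first event, the number of true positives in $U_j\times I'$ is binomial given the signs, with mean of order $\sigma NM\ge c(NM)^{3/4}$. So for large $N,M$, both events hold with probability at least $7/8$. The conditioned hypotheses are at distance at most $1/2$. By Lemma A.7, they are supported on $\mathcal M(\kappa)$.

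For logistic loss,
$$\mathcal P^*(f)=\langle\log(1+e^f)\rangle-\langle fR^*\rangle,$$
and the first term is the same for $f_1$ and $f_2$. Under hypothesis $j$ we have $\langle f_jR^*\rangle\ge c'\sigma$ and $\langle f_{3-j}R^*\rangle=0$. The two-point testing bound gives both claims of (b). ∎
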